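\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{cite,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\renewcommand{\thesection}{\Roman{section}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\Mon}{\mathcal M}
\newcommand{\pw}[2]{\langle #1\rangle_{#2}}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\RS}{RS}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\bit}{bit}

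\title{Nearly Optimal Repair of Reed--Solomon Codes:\\
Quasi-Polynomial Extension Degrees for All Helper Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the extension degree needed for linear repair of
Reed--Solomon codes when the helper set is arbitrary and each
helper may send $1+\eps$ times its share of the cut-set bound.
Without this slack, the degree is superexponential in the number of
helpers once the code dimension is at least three.
Fix $0<\eps\le1$. Over every finite base field we construct $n$
evaluation points, in an extension of degree $\exp(O(\log^4n))$,
that permit such repair simultaneously for every dimension $k$,
every set of $h$ centrally repaired erasures, and every set of
$d\ge k$ helpers.
If only instances with $d-k+h\le s$ are required, the degree falls
to $(\log n)^{O(\log\log\log n)}$ for fixed $s$, and to
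$\exp(O(\log^{12}(s\log n)))$ for every $s$ in fixed characteristic.
Over a fixed base field $\F_q$, the least degree for single-erasure
repair with this slack is therefore quasi-polynomial in the trivial
lower bound $\max\{(d-k+1)/2,\log_qn\}$, for all $n,k,d$.
Finally, for a class of evaluation sets containing ours and for
$\eps\le1/2$, we prove that the degree is at least
$(\log(1+\eps n))^{\lfloor1/(2\eps)\rfloor}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Repair of Reed--Solomon Codes near the Cut-Set Bound}

Consider a Reed--Solomon (RS) code of length $n$ and dimension $k$
over $F=\F_{q^\ell}$. Each of its symbols consists of $\ell$
symbols of the base field $K=\F_q$, so the extension degree $\ell$
is the subpacketization of the code. Suppose that $h$ coordinates
are erased and that a repair center contacts $d\ge k$ surviving
coordinates, called helpers. The cut-set bound~\cite{DGW,CJMRS}
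says that the average helper must send at least
\begin{equation}\label{eq:share}
 \frac{h\ell}{d-k+h}
\end{equation}
symbols of $K$. Suitable RS codes attain this bound~\cite{TYB},
but only in very large extensions.

We allow \emph{each} helper to send at most $1+\eps$ times
\eqref{eq:share}, and call such a repair scheme
\emph{$\eps$-balanced}. For one erasure, this is the condition
defining $\eps$-MSR codes~\cite{RTGE}. It controls both the total
bandwidth and the load on each node. We ask how small $\ell$ can
be if every helper set is to admit an $\eps$-balanced linear scheme.

\subsection{Previous Results and the Balanced Repair Problem}

Rawat, Tamo, Guruswami, and Efremenko~\cite{RTGE} introduced
$\eps$-MSR array codes. For $d=n-1$ and redundancy $r=n-k$,
their subpacketization is $r^{O(r/\eps)}\log n$, and they showed
that roughly logarithmic growth in $n$ is necessary.
Array codes using fewer helpers were given in~\cite{GLM,RRT}.
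The construction of~\cite{RTGE} stacks many codes, assigning the
nodes different roles in each. A scalar code does not have this
freedom, because its alphabet is a field and not a product of fields.

The study of linear repair for RS codes rests on the dual-code
description of Guruswami and Wootters~\cite{GW}. Ye and
Barg~\cite{YB} and Chowdhury and Vardy~\cite{CV} obtained
asymptotically optimal total bandwidth with degrees exponential
in $n$. Li, Wang, and Jafarkhani~\cite{LWJ} lowered the degree
substantially by placing the evaluation points in a few
multiplicative cosets. Their guarantee also concerns total
bandwidth. Helpers in the coset of the failed point send whole
symbols, so these schemes are not balanced, and they save nothing
when the helper set lies in that coset.

Guruswami and Jiang~\cite{GJ} asked whether $\eps$-MSR
Reed--Solomon codes of low subpacketization exist. They gave a
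partial answer: degree $n^{O(1/\eps)}$ suffices at constant rate
for $d=n-1$. Their scheme leaves a group of at most about $\eps r$
nodes unused, so it requires large redundancy. For bounded
$d-k$ and small $\eps$, we know of no earlier balanced RS
construction whose degree is subexponential in $d$.

\subsection{Related Work on Repair at Equality}

The case $\eps=0$, $h=1$ was recently studied by Li~\cite{Li} and
by Fang, Qiu, Xia, and Fu~\cite{FQXF}. For $k\ge3$, both papers
show that the failed point must enlarge the subfield generated by
the cross ratios of the helpers. It follows that
$\log\ell\ge(1-o(1))d\log d$. Li determined the exact minimum for
$n\le(1-\eta)d^2$, with $\eta>0$ fixed and $d$ large.
For fixed $k$ and $d$, the minimum satisfies
$\log\ell=\Theta(\log n\log\log n)$~\cite{FQXF}.

For long codes, both papers assign to each point a set of subfields
taken from a cover-free family. This is our starting point.
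Subfields themselves cannot take us much further: if any two
evaluation points are distinguished by membership in a subfield,
then $\ell$ has at least $n$ divisors and is superpolynomial in $n$.
We replace subfields by almost invariant spaces of polynomials.
For these spaces the set system can be applied \emph{twice}, once
to form monomials from variables and once to form evaluation points
from monomials. The second application removes a further exponential
from the dependence on $n$.

Several ingredients are borrowed. Boxes of monomials come from
asymptotic interference alignment~\cite{CJMRS}. Conditions on the
digits of exponents appear in~\cite{YB,CV}. Averaging along a code
of large distance is the balancing device of~\cite{RTGE}.
The majority sets of Section~\ref{sec:majority} are a multi-digit
form of Ruzsa's niveau sets~\cite{Ruzsa,Green}.

\subsection{Our Results}

Call $d-k+h$ the \emph{order} of a repair instance. An evaluation
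set is \emph{$(s,\eps)$-universal} if, for every dimension $k$,
every repair instance of order at most $s$ has an $\eps$-balanced
$K$-linear scheme. Taking $s=n$ includes all instances.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property.
Let $q$ be a power of a prime $p$, and let $n\ge3$, $s\ge2$, and
$0<\eps\le1$. Put $\Lambda=\log\bigl(\eps^{-1}s\log n\bigr)$ and
\begin{equation}\label{eq:Phi}
 \begin{aligned}
 \Phi_1&=\eps^{-2}(\log s)^2(\log n)\,\Lambda,\\
 \Phi_2&=\eps^{-2}s^2\,\Lambda\log(s\Lambda/\eps),\\
 \Phi_3&=\eps^{-4}p^4(\log s)^8\,\Lambda^4.
 \end{aligned}
\end{equation}
For every integer $\ell$ with
$\log\ell\ge C_0\min\{\Phi_1,\Phi_2,\Phi_3\}$, the field
$\F_{q^\ell}$ contains an $(s,\eps)$-universal set of $n$ points.
\end{theorem}

There is no arithmetic condition on $\ell$. It may be prime, in
which case $F/K$ has no intermediate field.
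Table~\ref{tab:compare} compares the bounds with earlier ones.

\begin{table}[ht]
\centering
\small
\caption{Extension degrees of RS codes with a bound on the download
from each helper. The second column is the permitted multiple of
\eqref{eq:share}, and $\eps$ is fixed.}
\label{tab:compare}
\begin{tabular}{llll}
\toprule
Result & Factor & Instances & $\log\ell$\\
\midrule
\cite{TYB} & $1$ & all $h,d$; fixed $n-k$ & $(1+o(1))n\log n$\\
\cite{Li,FQXF} & $1$ & $h=1$, $3\le k<d$ & at least $(1-o(1))d\log d$\\
\cite{FQXF} & $1$ & $h=1$; fixed $3\le k<d$ & $\Theta(\log n\log\log n)$\\
\cite{GJ} & $1+\eps$ & $h=1$, $d=n-1$; constant rate & $O(\log n)$\\
\midrule
$\Phi_1$ & $1+\eps$ & all $k,h,d$ & $O(\log^4n)$\\
$\Phi_2$ & $1+\eps$ & order at most $s$; fixed $s$ &
 $O(\log\log n\,\log\log\log n)$\\
$\Phi_3$ & $1+\eps$ & order at most $s$; fixed $p$ &
 $O(\log^{12}(s\log n))$\\
\bottomrule
\end{tabular}
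\end{table}

For $1\le k<d<n$, let $L_q^\eps(n,k,d)$ be the least $\ell$ for
which some length-$n$, dimension-$k$ RS code over $\F_{q^\ell}$ has
an $\eps$-balanced $K$-linear scheme for each single erasure and
each set of $d$ helpers. We obtain four conclusions. The first three
are cases of Theorem~\ref{thm:main}, with $\eps$ fixed.

\begin{enumerate}
\item \emph{One evaluation set for all repairs.}
Over every base field, degree $\exp(O(\log^4n))$ suffices for all
dimensions, erasure sets, and helper sets simultaneously.

\item \emph{Almost polylogarithmic degree at bounded order.}
For fixed $s=d-k+1$ and $n\to\infty$,
\begin{equation}\label{eq:intro-fixed}
 L_q^\eps(n,k,d)\le(\log n)^{O(\log\log\log n)},
\end{equation}
uniformly in $q$ and $k$. This answers the existence question
of~\cite{GJ} at bounded redundancy, where repair at equality
requires degree $e^{(1+o(1))n\log n}$.

\item \emph{The minimum degree up to a quasi-polynomial.}
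For fixed $q$ and all $1\le k<d<n$, with $s=d-k+1$,
\begin{equation}\label{eq:intro-all}
 \max\{s/2,\ \log_qn\}\le L_q^\eps(n,k,d)
 \le\exp\bigl(O(\log^{12}(s\log n))\bigr).
\end{equation}
The lower bound says only that some helper sends a symbol and that
$F$ has at least $n$ elements.

\item \emph{A lower bound for the method.}
Our evaluation sets belong to a class that we call
$\eps$-enveloped. For $\eps\le1/2$, every set of $n$ points in this
class satisfies
$\ell\ge(\log(1+\eps n))^{\lfloor1/(2\eps)\rfloor}$.
For $\eps\le1/4$, such sets cannot reach the logarithmic
subpacketization of array codes.
\end{enumerate}

These statements are asymptotic, and the constants are large.
The evaluation points are given by formulas in greedily constructed
set systems, while the repair maps come from a probabilistic
argument. At constant rate with $h=1$ and $d=n-1$, the degree
in~\cite{GJ} is smaller than ours. We do not settle the lower bound
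conjectured in that paper.

\subsection{Organization of the Paper}

Section~\ref{sec:prelim} fixes the model and the set systems.
Section~\ref{sec:criterion} reduces balanced repair of any number of
erasures to a separation property of single points.
Section~\ref{sec:monomials} proves the bound $\Phi_1$, and
Section~\ref{sec:sums} proves the bounds $\Phi_2$ and $\Phi_3$.
Section~\ref{sec:lower} gives the lower bound for enveloped sets.
Open questions are listed in Section~\ref{sec:conclusion}, and
Appendix~\ref{app:plunnecke} proves the product inequality used in
the lower bound.

\section{Preliminaries}\label{sec:prelim}

We record the notation, the sufficient direction of the dual-code
criterion, and a standard packing lemma.

\subsection{Notation and Finite Fields}

Throughout, $K=\F_q$ has characteristic $p$, $F=\F_{q^\ell}$, and
$\Tr$ is the trace from $F$ to $K$. Dimensions are over $K$ unless
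another field is named. We write $[m]=\{1,\ldots,m\}$ and use $\log$
for the natural logarithm. From now on, implied constants are absolute.

Let $U$ be a subspace of a commutative $K$-algebra and let $x$ be an
element of that algebra. Put
\[
 U\pw xr=U+xU+\cdots+x^{r-1}U.
\]
This is the image under evaluation at $x$ of $U[X]_{<r}$, the space
of polynomials of degree less than $r$ with coefficients in $U$.
The product $UV$ of two subspaces is the span of the products of
their elements.

For a finite set $E\subset\Z_{\ge0}^m$, let $\Mon(E)$ be the subspace
of $K[z_1,\ldots,z_m]$ spanned by the monomials $z^a$ with $a\in E$.
The indicator vector of $S\subseteq[m]$ is $\one_S$, and $[0,b)$
denotes an interval of integers. The binary digits of an integer
$a\ge0$ are $\bit_0(a),\bit_1(a),\ldots$, starting from the least
significant. If $e>0$ and $2^j$ is the largest power of two dividing
$e$, then
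\begin{equation}\label{eq:flip}
 \bit_j(a+e)=1-\bit_j(a)\qquad(a\ge0).
\end{equation}

\subsection{Reed--Solomon Codes and Repair}

For $A\subseteq F$, the code $\RS_k(A)$ consists of the vectors
$(f(x))_{x\in A}$ with $f\in F[X]_{<k}$. A \emph{repair instance} is
a pair of disjoint sets $C,H\subseteq A$ with $|C|=h\ge1$ and
$|H|=d\ge k$. Its order is $r=d-k+h$, so $r\ge h$.
In a linear scheme, each $x\in H$ sends the image of $f(x)$ under a
$K$-linear map, and these messages determine $(f(c))_{c\in C}$ for
every $f$. The maps may depend on $k$, $C$, and $H$. The scheme is
$\eps$-balanced if every map has rank at most $(1+\eps)h\ell/r$.

We use the trace construction of~\cite{GW} in the following form.

\begin{proposition}\label{prop:dual}
Let $(C,H)$ have order $r$, and write $\ev_C(g)=(g(c))_{c\in C}$.
If a subspace $U\subseteq F$ satisfies $\ev_C(U[X]_{<r})=F^C$, then
there is a linear scheme in which helper $x$ sends $\dim U\pw xr$
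symbols of $K$.
\end{proposition}

\begin{proof}
For $x\in C\cup H$, put
$\omega_x=\prod_{y\in(C\cup H)\setminus\{x\}}(x-y)^{-1}$.
If $g\in U[X]_{<r}$ and $f\in F[X]_{<k}$, then $gf$ has degree at
most $d+h-2$. Lagrange interpolation gives
$\sum_{x\in C\cup H}\omega_xg(x)f(x)=0$, and hence
\[
 \sum_{c\in C}\Tr\bigl(g(c)\omega_cf(c)\bigr)
 =-\sum_{x\in H}\Tr\bigl(g(x)\omega_xf(x)\bigr).
\]
Helper $x$ sends $\Tr(\beta\omega_xf(x))$ for $\beta$ in a basis of
$U\pw xr$. The right side is then known for every $g$. Since
$\ev_C(g)$ ranges over $F^C$, the left sides determine all $f(c)$.
\end{proof}

\subsection{Sets with Small Intersections}

The following greedy construction is standard; compare~\cite{KS,NW}.

\begin{lemma}\label{lem:packing}
Let $N\ge2$ and $w\ge\mu\ge\log_2N$ be integers. For some
$m\le7w^2/\mu$, there are $N$ subsets of $[m]$, each of size $w$,
any two of which share fewer than $\mu$ elements.
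\end{lemma}

\begin{proof}
Put $Q=\lceil6w/\mu\rceil$. The proportion of words in $[Q]^w$ that
agree with a given word in at least $\mu$ positions is at most
\[
 \binom w\mu Q^{-\mu}\le\left(\frac{3w}{\mu Q}\right)^\mu
 \le2^{-\mu}\le\frac1N.
\]
We can therefore choose $N$ words in succession, any two agreeing in
fewer than $\mu$ positions. Take their graphs in $[w]\times[Q]$, a
set of size $wQ\le7w^2/\mu$.
\end{proof}

\section{A Sufficient Condition for Balanced Repair}
\label{sec:criterion}

We show that it is enough to find, for each point, a list of small
subspaces that this point expands fully and that every other point
expands only slightly on average. Random scalar multiples of these
subspaces then repair any set of erasures.

\subsection{Separated Sets}

\begin{definition}\label{def:separated}
A finite subset $A$ of a commutative $K$-algebra is
\emph{$(s,\delta)$-separated}, with parameters $(T,u)$, if every
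$c\in A$ has subspaces $U_{c,1},\ldots,U_{c,T}$, each of dimension
$u\ge1$, such that
\begin{align}
 \dim U_{c,t}\pw cs&=su&&(t\in[T]),\label{eq:free}\\
 \frac1T\sum_{t=1}^T\dim U_{c,t}\pw xs&\le(1+\delta)u
 &&(x\in A\setminus\{c\}).\label{eq:small}
\end{align}
\end{definition}

Both conditions remain true when $s$ is replaced by any $r\le s$.
They concern one target at a time. The next lemma derives from them
the rank inequalities needed for several targets.

\begin{lemma}\label{lem:rank}
Let $A\subseteq F$ be $(s,\delta)$-separated with parameters $(T,u)$.
Let $C\subseteq A$ have size $h$, where $1\le h\le r\le s$, and put
\[
 Z_{c,t}=\ev_C\bigl(U_{c,t}[X]_{<r}\bigr)\subseteq F^C
 \qquad(c\in C,\ t\in[T]).
\]
If $V$ is an $F$-subspace of $F^C$ of codimension $\rho\ge1$ over
$F$, then
\begin{equation}\label{eq:rank}
 \sum_{c\in C}\sum_{t=1}^T\dim\bigl((Z_{c,t}+V)/V\bigr)
 \ge(1-\delta)\rho\,Tru.
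\end{equation}
\end{lemma}

\begin{proof}
Choose $I\subseteq C$ of size $\rho$ whose unit vectors form an
$F$-basis of $F^C/V$. We estimate the terms with $c\in I$ and
$c\notin I$ separately.

For $c\in I$, the corresponding coordinate on $F^C/V$ is a functional
\[
 \psi_c(y)=y_c+\sum_{x\in C\setminus I}\alpha_{c,x}y_x,
 \qquad\alpha_{c,x}\in F,
\]
that vanishes on $V$. Solving for $y_c$ gives
\[
 U_{c,t}\pw cr\subseteq\psi_c(Z_{c,t})
 +\sum_{x\in C\setminus I}\alpha_{c,x}U_{c,t}\pw xr.
\]
Take dimensions, sum over $t$, and use
\eqref{eq:free} and \eqref{eq:small}. This yields
\begin{equation}\label{eq:rank-in}
 \sum_t\dim\bigl((Z_{c,t}+V)/V\bigr)
 \ge\sum_t\dim\psi_c(Z_{c,t})
 \ge Tu\bigl(r-(h-\rho)(1+\delta)\bigr).
\end{equation}

Since $r\ge h$, the vectors $\ev_C(X^e)$ with $0\le e<r$ span $F^C$
over $F$. Some $\rho$ of them form an $F$-basis modulo $V$.
Their combinations with coefficients in $U_{c,t}$ lie in $Z_{c,t}$
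and are distinct modulo $V$. Thus, for every $c$ and $t$,
\begin{equation}\label{eq:rank-out}
 \dim\bigl((Z_{c,t}+V)/V\bigr)\ge\rho u.
\end{equation}
Apply \eqref{eq:rank-in} to the $\rho$ points of $I$ and
\eqref{eq:rank-out} to the other $h-\rho$ points. The left side of
\eqref{eq:rank} is at least
\[
 \rho Tu\bigl(r-(h-\rho)(1+\delta)\bigr)+(h-\rho)\rho Tu
 =\rho Tu\bigl(r-\delta(h-\rho)\bigr).
\]
The claim follows because $h-\rho\le r$.
\end{proof}

\subsection{From Separation to Repair}

\begin{proposition}\label{prop:repair}
Let $0<\eps\le1$, and let $A\subseteq F$ be $(s,\eps/5)$-separated
with parameters $(T,u)$. If $\ell\ge10s^3Tu/\eps$, then $A$ is
$(s,\eps)$-universal.
\end{proposition}

\begin{proof}
Put $\delta=\eps/5$. Fix an instance $(C,H)$ of order $r\le s$, and
use the notation of Lemma~\ref{lem:rank}. Let
\[
 R=\left\lceil\frac{\ell+h^2Tru}{(1-\delta)Tru}\right\rceil.
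\]
Choose independent uniform elements $\lambda_{c,t,j}\in F$ for
$c\in C$, $t\in[T]$, and $j\in[R]$, and set
\[
 U=\sum_{c,t,j}\lambda_{c,t,j}U_{c,t},\qquad
 Z=\ev_C(U[X]_{<r})=\sum_{c,t,j}\lambda_{c,t,j}Z_{c,t}.
\]

We first show that $Z=F^C$ with positive probability. If $Z\ne F^C$,
there is a nonzero $F$-linear functional $\psi:F^C\to F$ such that
$\Tr\circ\psi$ vanishes on $Z$. By nondegeneracy of the trace form,
this event has probability
\begin{equation}\label{eq:one-psi}
 q^{-R\sum_{c,t}\dim\psi(Z_{c,t})}
\end{equation}
for a fixed $\psi$. Put $Y=\sum_{c,t}Z_{c,t}$, so that
$|Y|\le q^{hTru}$, and define
\[
 V_\psi=\Span_F(Y\cap\ker\psi)\subseteq\ker\psi.
\]
Then $Z_{c,t}\cap V_\psi=Z_{c,t}\cap\ker\psi$, and so
$\dim\psi(Z_{c,t})=\dim((Z_{c,t}+V_\psi)/V_\psi)$.
If $V_\psi$ has codimension $\rho$ over $F$, Lemma~\ref{lem:rank}
bounds \eqref{eq:one-psi} by
\[
 q^{-R(1-\delta)\rho Tru}\le q^{-\rho(\ell+h^2Tru)}.
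\]
Each $V_\psi$ is spanned over $F$ by $h-1$ elements of $Y$, some
possibly zero, so at most $|Y|^{h-1}$ subspaces occur. At most
$q^{\rho\ell}$ functionals vanish on a given subspace of codimension
$\rho\ge1$. The probability that $Z\ne F^C$ is consequently at most
\[
 |Y|^{h-1}q^{-h^2Tru}\le q^{-hTru}<1.
\]

Fix a choice with $Z=F^C$. For $x\in H$, condition~\eqref{eq:small}
gives $\dim U\pw xr\le(1+\delta)hRTu$. The hypothesis on $\ell$ gives
$2h^2Tru\le\delta\ell$, and therefore
\[
 RTru\le\frac{\ell+2h^2Tru}{1-\delta}
 \le\frac{1+\delta}{1-\delta}\,\ell.
\]
Since $\delta\le1/3$, we obtain
\[
 \dim U\pw xr\le\frac{(1+\delta)^2}{1-\delta}\cdot\frac{h\ell}r
 \le(1+5\delta)\frac{h\ell}r.
\]
Proposition~\ref{prop:dual} supplies the required scheme.
\end{proof}

\subsection{Specialization of Polynomials}

We will construct separated sets in $K[z_1,\ldots,z_m]$. Such a set
has \emph{degree bound} $D$ if its elements, and all elements of the
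spaces $U_{c,t}\pw xs$ with $c,x\in A$, have degree less than $D$ in
each variable. We then call $TD^m$ its \emph{cost}.

\begin{corollary}\label{cor:specialize}
Let $0<\eps\le1$. Suppose that there is an $(s,\eps/5)$-separated set
of $n$ polynomials with cost $\Gamma$. For every
$\ell\ge10s^2\Gamma/\eps$, the field $\F_{q^\ell}$ contains an
$(s,\eps)$-universal set of $n$ points.
\end{corollary}

\begin{proof}
Write $F=K(\theta)$, and consider the $K$-algebra homomorphism given
by $z_v\mapsto\theta^{D^{v-1}}$ for $v\in[m]$. It sends the monomials
with exponents in $[0,D)^m$ to $1,\theta,\ldots,\theta^{D^m-1}$.
These powers are linearly independent because $D^m\le\ell$.
Hence the $n$ images are distinct, and all dimensions in
Definition~\ref{def:separated} are preserved.
Condition~\eqref{eq:free} implies $su\le D^m$, so
Proposition~\ref{prop:repair} applies.
\end{proof}

\section{A Quasi-Polynomial Degree for All Repair Instances}
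\label{sec:monomials}

In the first construction, each evaluation point is one monomial.
Here and in Section~\ref{sec:sums}, the parameters $n,s,\eps,\Lambda$
are those of Theorem~\ref{thm:main}, and
\begin{equation}\label{eq:gamma}
 J=\lceil\log_2s\rceil,\qquad\gamma=\eps/20,\qquad
 \text{so that}\quad\exp(2\gamma)+\gamma\le1+\eps/5.
\end{equation}
For a given number $m$ of variables, we will twice use the side lengths
\begin{equation}\label{eq:box}
 b=2^J\lceil m/\gamma\rceil,\qquad D=b+2^J,\qquad
 \text{which satisfy}\quad(D/b)^m\le\exp(\gamma).
\end{equation}
Both are multiples of $2^J$. For a uniform point of $[0,b)^m$ or of
$[0,D)^m$, the lowest $J$ binary digits of all its coordinates are
therefore independent and unbiased.

\begin{proposition}\label{prop:first}
Over every finite field $K$, there is an $(s,\eps/5)$-separated set
of $n$ polynomials with cost $\exp(O(\Phi_1))$.
\end{proposition}

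\begin{proof}
Apply Lemma~\ref{lem:packing} with $N=n$, $\mu=\lceil\log_2n\rceil$,
and $w=\lceil J\mu/\gamma\rceil$. Denote the sets by
$S_1,\ldots,S_n\subseteq[m]$, and put
\[
 f_x=\prod_{v\in S_x}z_v\qquad(x\in[n]).
\]
These monomials are distinct. Take $b,D$ from \eqref{eq:box}.
For $c\in[n]$ and $\mathbf v=(v_0,\ldots,v_{J-1})\in S_c^J$, define
\[
 E_{\mathbf v}=\{a\in[0,b)^m:\bit_j(a_{v_j})=0\text{ for }0\le j<J\},
 \qquad U_{c,\mathbf v}=\Mon(E_{\mathbf v}).
\]
This gives $T=w^J$ spaces for each $c$, all of dimension
$u=2^{-J}b^m$. Since $s\le2^J$, the number $D$ is a degree bound.

Let $0<e<s$, and let $2^j$ be the largest power of two dividing $e$.
Then $j<J$. By \eqref{eq:flip}, adding $e\one_{S_c}$ changes digit
$j$ of coordinate $v_j$. The sets $E_{\mathbf v}+e\one_{S_c}$ with
$0\le e<s$ are thus pairwise disjoint, which proves \eqref{eq:free}.

For $x\ne c$, every exponent occurring in $U_{c,\mathbf v}\pw{f_x}s$
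lies in $[0,D)^m$ and satisfies $\bit_j(a_{v_j})=0$ whenever
$v_j\notin S_x$. Hence
\[
 \dim U_{c,\mathbf v}\pw{f_x}s
 \le2^{-J}D^m\cdot2^{|\{j:\,v_j\in S_x\}|}.
\]
The average of the last factor over $\mathbf v$ is
$(1+|S_c\cap S_x|/w)^J\le\exp(J\mu/w)\le\exp(\gamma)$.
The average dimension is at most $\exp(2\gamma)u$, and
\eqref{eq:small} follows from \eqref{eq:gamma}.

Finally, $m=O(\eps^{-2}(\log s)^2\log n)$, and both $\log D$ and
$\log w$ are $O(\Lambda)$. Thus $\log(TD^m)=O(\Phi_1)$.
\end{proof}

\section{Reducing the Dependence on the Length}\label{sec:sums}

We now take each evaluation point to be a sum of monomials from a
common list of about $\log n$ monomials, for fixed $s$ and $\eps$.
For each monomial in the list, we find a space that it expands fully
and that all the others move into one slightly larger space.
A sum of the other monomials then costs no more than that single
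enlargement, however many terms it has.

\subsection{Two Set Systems}

Apply Lemma~\ref{lem:packing} with $N=n$, intersection parameter
$\mu_0=\lceil\log_2n\rceil$, and set size
$T=\lceil s\mu_0/\gamma\rceil$. We obtain distinct sets
$B_1,\ldots,B_n\subseteq[M]$ with
\begin{equation}\label{eq:outer}
 |B_c|=T,\qquad|B_c\cap B_x|\le\gamma T/s\quad(c\ne x),\qquad
 M=O(\eps^{-2}s^2\log n).
\end{equation}
Put $\mu=\lceil\log_2M\rceil$. Both $\mu$ and $\log T$ are
$O(\Lambda)$. For an integer $w\ge\mu$ to be chosen later, a second
application gives distinct sets $S_1,\ldots,S_M\subseteq[m]$ with
\begin{equation}\label{eq:inner}
 |S_i|=w,\qquad|S_i\cap S_j|<\mu\quad(i\ne j),\qquad m\le7w^2/\mu.
\end{equation}
Define
\begin{equation}\label{eq:points}
 y_i=\prod_{v\in S_i}z_v\quad(i\in[M]),\qquad
 f_x=\sum_{i\in B_x}y_i\quad(x\in[n]).
\end{equation}
The polynomials $f_x$ are distinct and have degree at most one in
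each variable.

For $i\in[M]$, let $\mathcal N_i$ be the set of exponent vectors of
all monomials that occur with nonzero coefficient in some polynomial
\[
 \Bigl(\sum_{j\in B}y_j\Bigr)^e,\qquad
 B\subseteq[M]\setminus\{i\},\quad0\le e<s.
\]
It contains the zero vector, and the coordinates of its members lie
in $[0,s)$.

\begin{lemma}\label{lem:cores}
Suppose that for each $i\in[M]$ there are finite sets
$E_i,G_i\subset\Z_{\ge0}^m$, with $|E_i|=u\ge1$ independent of $i$,
such that
\begin{enumerate}
\item[(a)] $E_i+\mathcal N_i\subseteq G_i$;
\item[(b)] the sets $G_i+e\one_{S_i}$, $0\le e<s$, are pairwise disjoint;
\item[(c)] $|G_i|\le\exp(2\gamma)u$.
\end{enumerate}
Then $\{f_1,\ldots,f_n\}$ is $(s,\eps/5)$-separated with parameters
$(T,u)$. The spaces assigned to $f_c$ are $U_i=\Mon(E_i)$ for
$i\in B_c$.
\end{lemma}

\begin{proof}
Let $i\in B_c$ and write $f_c=y_i+g$, where $g$ is a sum of monomials
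$y_j$ with $j\ne i$. Take $P_0,\ldots,P_{e_0}\in U_i$ with $e_0<s$ and
$P_{e_0}\ne0$. We have
\[
 \sum_{e=0}^{e_0}P_ef_c^e
 =\sum_{e=0}^{e_0}\sum_{j=0}^e\binom ejy_i^jP_eg^{e-j}.
\]
By (a), the term indexed by $(e,j)$ belongs to
$\Mon(G_i+j\one_{S_i})$. By (b), these spaces form a direct sum as $j$
varies. The component with $j=e_0$ is $y_i^{e_0}P_{e_0}\ne0$, so the
whole sum is nonzero. This proves \eqref{eq:free}.

Now let $x\ne c$. If $i\in B_c\setminus B_x$, then (a) gives
$U_i\pw{f_x}s\subseteq\Mon(G_i)$. If $i\in B_c\cap B_x$, we use the
trivial bound $\dim U_i\pw{f_x}s\le su$. By (c) and \eqref{eq:outer},
\[
 \frac1T\sum_{i\in B_c}\dim U_i\pw{f_x}s
 \le\exp(2\gamma)u+\frac\gamma s\,su\le(1+\eps/5)u.\qedhere
\]
\end{proof}

We give two choices of the sets $E_i$ and $G_i$.

\subsection{Slabs in Arbitrary Characteristic}

The first choice measures the total degree in the variables indexed
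by $S_i$. Multiplication by $y_i$ raises this degree by $w$, while
multiplication by any other $y_j$ raises it by less than $\mu$.

\begin{proposition}\label{prop:second}
Over every finite field $K$, there is an $(s,\eps/5)$-separated set
of $n$ polynomials with cost $\exp(O(\Phi_2))$.
\end{proposition}

\begin{proof}
Put $\tau=s\mu$, and take $w=\tau+\lceil\tau/\gamma\rceil$ in
\eqref{eq:inner}. Let $\phi_i(a)=\sum_{v\in S_i}a_v$. A member $\xi$ of
$\mathcal N_i$ is a sum of fewer than $s$ vectors $\one_{S_j}$ with
$j\ne i$, so
\begin{equation}\label{eq:slab-noise}
 0\le\phi_i(\xi)\le\tau.
\end{equation}
Set $b=\lceil ms/\gamma\rceil$ and $a_*=w(b+s)$. Choose $v_i\in S_i$,
and define
\begin{align*}
 E_i&=\{a\in\Z^m:0\le a_v<b\ (v\ne v_i),\quad
        a_*\le\phi_i(a)<a_*+w-\tau\},\\
 G_i&=\{a\in\Z^m:0\le a_v<b+s\ (v\ne v_i),\quad
        a_*\le\phi_i(a)<a_*+w\}.
\end{align*}
The choice of $a_*$ ensures $0\le a_{v_i}<a_*+w$ on both sets.

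Condition (a) of Lemma~\ref{lem:cores} follows from
\eqref{eq:slab-noise}. Condition (b) holds because adding
$e\one_{S_i}$ raises $\phi_i$ by $ew$. Replacing the coordinate
$a_{v_i}$ by $\phi_i(a)$ is a bijection of $\Z^m$. Therefore
$|E_i|=b^{m-1}(w-\tau)$ and
\[
 \frac{|G_i|}{|E_i|}
 =\left(1+\frac sb\right)^{m-1}\frac w{w-\tau}
 \le\exp(\gamma)(1+\gamma)\le\exp(2\gamma),
\]
which is (c).

A degree bound is $D=a_*+w+s$. We have
$m=O(\eps^{-2}s^2\mu)=O(\eps^{-2}s^2\Lambda)$ and
$\log D=O(\log(s\Lambda/\eps))$. Hence $\log(TD^m)=O(\Phi_2)$.
\end{proof}

\subsection{Majority Sets in Small Characteristic}\label{sec:majority}

The factor $s^2$ in $\Phi_2$ arises because a monomial in $f_x^e$ may
involve $e$ different $y_j$. In characteristic $p$, the Frobenius map
limits this number to $O(p\log s)$, although the exponents may still
be large. We therefore use conditions that tolerate arbitrary
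changes in a few coordinates.

\begin{proposition}\label{prop:third}
Over every finite field $K$ of characteristic $p$, there is an
$(s,\eps/5)$-separated set of $n$ polynomials with cost
$\exp(O(\Phi_3))$.
\end{proposition}

\begin{proof}
Let $\sigma=\min\{s-1,(p-1)J\}$ and $\tau=\sigma\mu$. In
\eqref{eq:inner}, take $w$ to be the least odd integer with
\begin{equation}\label{eq:w-majority}
 \sqrt w\ge4J\tau/\gamma.
\end{equation}
If $0\le e<s$ has base-$p$ expansion $e=\sum_te_tp^t$, then
$\sum_te_t\le\sigma$ and
\[
 \Bigl(\sum_{j\in B}y_j\Bigr)^e
 =\prod_t\Bigl(\sum_{j\in B}y_j^{p^t}\Bigr)^{e_t}.
\]
Each monomial on the right is a product of powers of at most $\sigma$
of the $y_j$. By \eqref{eq:inner},
\begin{equation}\label{eq:sparse-noise}
 |\{v\in S_i:\xi_v\ne0\}|\le\tau\qquad(\xi\in\mathcal N_i).
\end{equation}

Take $b,D$ from \eqref{eq:box}. Put
$N_{i,j}(a)=\sum_{v\in S_i}\bit_j(a_v)$, and define
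\begin{align*}
 E_i&=\{a\in[0,b)^m:N_{i,j}(a)<w/2-\tau\text{ for }0\le j<J\},\\
 G_i&=\{a\in[0,D)^m:N_{i,j}(a)<w/2\text{ for }0\le j<J\}.
\end{align*}
We check the three conditions of Lemma~\ref{lem:cores}.

Adding $\xi\in\mathcal N_i$ raises each coordinate by less than
$s\le2^J$. By \eqref{eq:sparse-noise}, it changes each $N_{i,j}$ by
at most $\tau$. This proves (a).

For (b), let $a\in G_i$ and $0<e<s$, and let $2^j$ be the largest
power of two dividing $e$. Then $j<J$, and \eqref{eq:flip} gives
\[
 N_{i,j}(a+e\one_{S_i})=w-N_{i,j}(a)>w/2.
\]
Thus $G_i+e\one_{S_i}$ is disjoint from $G_i$, which implies (b).

For a uniform point of either box, $N_{i,0},\ldots,N_{i,J-1}$ are
independent binomial variables with parameters $w$ and $1/2$.
Since $w$ is odd, $|G_i|=2^{-J}D^m$. Such a variable takes any one
value with probability at most $1/\sqrt w$, and exactly $\tau$
integers lie between $w/2-\tau$ and $w/2$. Hence $|E_i|$ is
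independent of $i$, and \eqref{eq:w-majority} gives
\[
 |E_i|\ge b^m\left(\frac12-\frac\tau{\sqrt w}\right)^J
 \ge2^{-J}b^m\left(1-\frac\gamma2\right)
 \ge2^{-J}b^m\exp(-\gamma).
\]
Together with \eqref{eq:box}, this proves (c).

The number $D$ is a degree bound, and
\[
 m=O(w^2/\mu)=O(\eps^{-4}J^4\sigma^4\mu^3).
\]
The inequality $\sigma<s$ gives $\log D=O(\Lambda)$, while
$\sigma\le pJ$ gives $m=O(\eps^{-4}p^4(\log s)^8\Lambda^3)$.
Thus $\log(TD^m)=O(\Phi_3)$.
\end{proof}

\subsection{Completion of the Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each $i\in\{1,2,3\}$ we have
$\log(10s^2/\eps)=O(\Lambda)=O(\Phi_i)$. Apply
Corollary~\ref{cor:specialize} to Proposition~\ref{prop:first},
\ref{prop:second}, or~\ref{prop:third}, according to which $\Phi_i$
is smallest.
\end{proof}

\begin{remark}
After specialization, the points \eqref{eq:points} are
\[
 \sum_{i\in B_x}\theta^{\,\sum_{v\in S_i}D^{v-1}}\qquad(x\in[n]),
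\]
where $\theta$ is any generator of $F$ over $K$. They are polynomials
in $\theta$ with coefficients $0$ and $1$, and these polynomials do
not depend on $\ell$.
\end{remark}

\section{A Lower Bound for Enveloped Sets}\label{sec:lower}

In each construction above, most points move a given subspace into
one common, slightly larger subspace. We show that this feature
forces the degree to be at least a power of $\log n$ whose exponent
grows like $1/\eps$. The argument does not assume that the spaces are
spanned by monomials.

\begin{definition}
An \emph{$\eps$-envelope} for $c\in F$ is a pair of subspaces
$0\ne U\subseteq W\subseteq F$ with
\[
 \dim W\le(1+\eps)\dim U,\qquad\dim(U+cU)=2\dim U.
\]
It \emph{absorbs} $x$ if $xU\subseteq W$. A set $A\subseteq F$ is
\emph{$\eps$-enveloped} if every $c\in A$ has a probability
distribution on its $\eps$-envelopes under which each
$x\in A\setminus\{c\}$ is absorbed with probability at least $1-\eps$.
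\end{definition}

The sets of Section~\ref{sec:sums} are $\eps$-enveloped after
specialization: take $(\Mon(E_i),\Mon(G_i))$ with $i$ uniform in
$B_c$. For the set of Section~\ref{sec:monomials}, take $\mathbf v$
uniform and $U=U_{c,\mathbf v}$, and define $W$ by the same digit
conditions in $[0,D)^m$. This pair absorbs $f_x$ unless some $v_j$
lies in $S_x$, an event of probability at most $\gamma$.
Subfields also give envelopes: if $K\subseteq E\subseteq F$ is a
field and $c\notin E$, then $(E,E)$ is an envelope for $c$ that
absorbs every point of $E$.

We need the linear form of Pl\"unnecke's inequality. It is due to
Lecouvey~\cite{Lecouvey}, following the method of
Petridis~\cite{Petridis}, and a proof is included in
Appendix~\ref{app:plunnecke}.

\begin{lemma}\label{lem:plunnecke}
Let $U,V\subseteq F$ be nonzero subspaces with
$\dim(VU)\le\alpha\dim U$. There is a nonzero subspace $Z\subseteq U$
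such that $\dim(V^tZ)\le\alpha^t\dim Z$ for every $t\ge1$.
\end{lemma}

\begin{theorem}\label{thm:lower}
Let $0<\eps\le1/2$. If $\F_{q^\ell}$ contains an $\eps$-enveloped set
of $n$ points, then
\begin{equation}\label{eq:lower}
 \ell\ge\bigl(\log(1+\eps n)\bigr)^{\lfloor1/(2\eps)\rfloor}.
\end{equation}
\end{theorem}

\begin{proof}
We first select a long sequence of points, each with an envelope
absorbing all the later ones. We then show that their multilinear
monomials of low degree are linearly independent.

Let $A_0$ be the given set. While $A_{j-1}$ is nonempty, choose
$c_j\in A_{j-1}$. By averaging, some envelope $(U_j,W_j)$ for $c_j$
absorbs a set $A_j\subseteq A_{j-1}\setminus\{c_j\}$ of size at least
$(1-\eps)(|A_{j-1}|-1)$. With $a=(1-\eps)/\eps$, this inequality reads
\[
 |A_j|+a\ge(1-\eps)(|A_{j-1}|+a).
\]
If the process ends with $A_\kappa=\varnothing$, then
$a\ge(1-\eps)^\kappa(n+a)$. Since $-\log(1-\eps)\le2\eps$,
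\begin{equation}\label{eq:kappa}
 \kappa\ge\frac{\log(1+\eps n)}{2\eps}.
\end{equation}

Put $t=\lfloor1/(2\eps)\rfloor$ and
$V_j=\Span_K\{1,c_{j+1},\ldots,c_\kappa\}$. Then
$V_jU_j\subseteq W_j$. Lemma~\ref{lem:plunnecke} gives a nonzero
subspace $Z_j\subseteq U_j$ with
\begin{equation}\label{eq:slow}
 \dim(V_j^tZ_j)\le(1+\eps)^t\dim Z_j<2\dim Z_j.
\end{equation}

We claim that no nonzero multilinear polynomial
$P\in K[X_j,\ldots,X_\kappa]$ of degree at most $t$ vanishes at
$(c_j,\ldots,c_\kappa)$. We use downward induction on $j$, the case
$j=\kappa+1$ being that of constants. Write $P=P_0+X_jP_1$, where
$P_0$ and $P_1$ involve only later variables, and let
$\beta_0,\beta_1\in V_j^t$ be their values. If $P_1=0$, the induction
hypothesis applies to $P_0$. Otherwise it gives $\beta_1\ne0$.
If $\beta_0+c_j\beta_1=0$, then
\[
 \beta_1(Z_j+c_jZ_j)=\beta_1Z_j+\beta_0Z_j\subseteq V_j^tZ_j.
\]
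The left side has dimension $2\dim Z_j$, because $Z_j\subseteq U_j$
and $\dim(U_j+c_jU_j)=2\dim U_j$. This contradicts \eqref{eq:slow}
and proves the claim.

If $\log(1+\eps n)\le1$, then \eqref{eq:lower} is trivial. Otherwise
\eqref{eq:kappa} gives $\kappa\ge t\log(1+\eps n)>t$, and the claim
yields
\[
 \ell\ge\binom\kappa t\ge(\kappa/t)^t
 \ge\bigl(\log(1+\eps n)\bigr)^t.\qedhere
\]
\end{proof}

Theorem~\ref{thm:lower} is not a lower bound on $L_q^\eps(n,k,d)$.
In a general balanced scheme, different helpers may enlarge a
subspace in unrelated directions, and we do not know that a common
envelope exists.

\section{Conclusion}\label{sec:conclusion}

Repair at cut-set equality forces an RS code of dimension at least
three to have a superexponential extension degree in the number of
helpers. Any fixed slack removes this requirement, even when the
slack is limited at each helper and the helper set is arbitrary.
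One evaluation set of quasi-polynomial degree then serves all
dimensions and all erasure patterns. Over a fixed base field, the
minimum degree for single erasures is quasi-polynomial in
$\max\{d-k+1,\log n\}$.

Three questions remain. The first is whether
\eqref{eq:intro-fixed} can be improved to a fixed power of $\log n$
for each $s$ and $\eps$. The second is whether a bound like
\eqref{eq:lower} holds for every $\eps$-balanced scalar code with
$d=n-1$ and fixed redundancy. This would separate scalar codes from
the array codes of~\cite{RTGE}. The third is whether the factor $p^4$
in $\Phi_3$ can be removed, since our proof of that bound relies on
the Frobenius map.

\appendix
\renewcommand{\thesection}{\Alph{section}}
\section{Proof of the Product Inequality}\label{app:plunnecke}

\begin{proof}[Proof of Lemma~\ref{lem:plunnecke}]
Choose a nonzero subspace $Z\subseteq U$ minimizing
$\alpha_0=\dim(VZ)/\dim Z$. Then $\alpha_0\le\alpha$, and
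$\dim(VZ')\ge\alpha_0\dim Z'$ for every subspace $Z'\subseteq Z$.
We show that
\begin{equation}\label{eq:petridis}
 \dim(YVZ)\le\alpha_0\dim(YZ)
\end{equation}
for every subspace $Y\subseteq F$, by induction on $\dim Y$.
The case $Y=0$ is clear.

Assume \eqref{eq:petridis} for $Y$, let $Y'=Y+K\lambda$ with
$\lambda\ne0$, and put $Z'=\{z\in Z:\lambda z\in YZ\}$. Then
\[
 \dim(Y'Z)=\dim(YZ)+\dim Z-\dim Z'.
\]
The space $\lambda VZ'$ lies in both $YVZ$ and $\lambda VZ$, so
\begin{align*}
 \dim(Y'VZ)&\le\dim(YVZ)+\dim(VZ)-\dim(VZ')\\
 &\le\alpha_0\bigl(\dim(YZ)+\dim Z-\dim Z'\bigr)
 =\alpha_0\dim(Y'Z).
\end{align*}
This proves \eqref{eq:petridis}. Applying it with
$Y=K,V,\ldots,V^{t-1}$ gives the lemma.
\end{proof}

\begin{thebibliography}{99}

\bibitem{DGW}
A.~G. Dimakis, P.~B. Godfrey, Y.~Wu, M.~J. Wainwright, and
K.~Ramchandran, ``Network coding for distributed storage systems,''
\emph{IEEE Trans. Inf. Theory}, vol.~56, no.~9, pp.~4539--4551, 2010.

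\bibitem{CJMRS}
V.~R. Cadambe, S.~A. Jafar, H.~Maleki, K.~Ramchandran, and C.~Suh,
``Asymptotic interference alignment for optimal repair of MDS codes
in distributed storage,''
\emph{IEEE Trans. Inf. Theory}, vol.~59, no.~5, pp.~2974--2987, 2013.

\bibitem{TYB}
I.~Tamo, M.~Ye, and A.~Barg, ``The repair problem for Reed--Solomon
codes: Optimal repair of single and multiple erasures with almost
optimal node size,''
\emph{IEEE Trans. Inf. Theory}, vol.~65, no.~5, pp.~2673--2695, 2019.

\bibitem{RTGE}
A.~S. Rawat, I.~Tamo, V.~Guruswami, and K.~Efremenko, ``MDS code
constructions with small sub-packetization and near-optimal repair
bandwidth,''
\emph{IEEE Trans. Inf. Theory}, vol.~64, no.~10, pp.~6506--6525, 2018.

\bibitem{GLM}
V.~Guruswami, S.~V. Lokam, and S.~V. Mani Jayaraman,
``$\epsilon$-MSR codes: Contacting fewer code blocks for exact
repair,'' arXiv:1807.01166, 2018.

\bibitem{RRT}
V.~Ramkumar, N.~Raviv, and I.~Tamo, ``$\varepsilon$-MSR codes for any
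set of helper nodes,'' preprint, 2024.

\bibitem{GW}
V.~Guruswami and M.~Wootters, ``Repairing Reed--Solomon codes,''
\emph{IEEE Trans. Inf. Theory}, vol.~63, no.~9, pp.~5684--5698, 2017.

\bibitem{YB}
M.~Ye and A.~Barg, ``Explicit constructions of MDS array codes and RS
codes with optimal repair bandwidth,'' in
\emph{Proc. IEEE Int. Symp. Inf. Theory (ISIT)}, 2016, pp.~1202--1206.

\bibitem{CV}
A.~Chowdhury and A.~Vardy, ``Improved schemes for asymptotically
optimal repair of MDS codes,''
\emph{IEEE Trans. Inf. Theory}, vol.~67, no.~8, pp.~5051--5068, 2021.

\bibitem{LWJ}
W.~Li, Z.~Wang, and H.~Jafarkhani, ``On the sub-packetization size and
the repair bandwidth of Reed--Solomon codes,''
\emph{IEEE Trans. Inf. Theory}, vol.~65, no.~9, pp.~5484--5502, 2019.

\bibitem{GJ}
V.~Guruswami and H.~Jiang, ``Near-optimal repair of Reed--Solomon
codes with low sub-packetization,'' in
\emph{Proc. IEEE Int. Symp. Inf. Theory (ISIT)}, 2019, pp.~1077--1081;
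arXiv:1907.03931.

\bibitem{Li}
Y.~Li, ``Minimum extension degrees for Reed--Solomon codes: Exact
values and a quadratic transition,'' arXiv:2610.34377, 2026.

\bibitem{FQXF}
W.~Fang, J.~Qiu, S.-T.~Xia, and F.-W.~Fu, ``The minimum
subpacketization of Reed--Solomon codes with linear repair achieving
the cut-set bound,'' arXiv:2610.37522, 2026.

\bibitem{Ruzsa}
I.~Z. Ruzsa, ``Essential components,''
\emph{Proc. London Math. Soc.} (3), vol.~54, no.~1, pp.~38--56, 1987.

\bibitem{Green}
B.~Green, ``Finite field models in additive combinatorics,'' in
\emph{Surveys in Combinatorics 2005}. Cambridge, U.K.: Cambridge
University Press, 2005, pp.~1--27.

\bibitem{KS}
W.~H. Kautz and R.~C. Singleton, ``Nonrandom binary superimposed
codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~10, no.~4,
pp.~363--377, 1964.

\bibitem{NW}
N.~Nisan and A.~Wigderson, ``Hardness vs randomness,''
\emph{J. Comput. Syst. Sci.}, vol.~49, no.~2, pp.~149--167, 1994.

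\bibitem{Lecouvey}
C.~Lecouvey, ``Pl\"unnecke and Kneser type theorems for dimension
estimates,'' \emph{Combinatorica}, vol.~34, no.~3, pp.~331--358, 2014.

\bibitem{Petridis}
G.~Petridis, ``New proofs of Pl\"unnecke-type estimates for product
sets in groups,'' \emph{Combinatorica}, vol.~32, no.~6,
pp.~721--733, 2012.

\end{thebibliography}
\end{document}
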